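\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}

\begin{document}

\title{\large\bf A SHORT PROOF AND A CORRECTION OF THE TRICHOTOMY\\ FOR EXPONENTIAL MOMENTS OF CUSUM}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $W_n$ be the CUSUM (Lindley) process with i.i.d.\ increments $Y$, not almost surely zero, such that $\E e^{\lambda^*Y}=1$ for some $\lambda^*>0$. Baron and Malov classified the growth of $\E e^{\lambda W_n}$ according to the position of $\lambda>0$ relative to $\lambda^*$. We derive the classification from a first-order linear recursion and two elementary estimates. At $\lambda=\lambda^*$, this gives their slant asymptote, with a geometric error bound and no further moment assumption. For $\lambda>\lambda^*$ with $\E e^{\lambda Y}<\infty$, it gives their exponential bounds. For $\lambda<\lambda^*$, the moments are bounded, so their upper bound of order $n^{\lambda/\lambda^*}$ holds, but their matching lower bound is false. We prove that both power bounds hold for the running maximum of CUSUM, provided that $\E Ye^{\lambda^*Y}<\infty$.
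\end{abstract}

\section{Introduction}

Independent copies $Y_1,Y_2,\ldots$ of a real random variable $Y$ generate the cumulative-sum (CUSUM) process
\begin{equation}\label{def}
W_0=0,\qquad W_n=(W_{n-1}+Y_n)^+,
\end{equation}
where $x^+=\max\{x,0\}$. Lindley \cite{Lindley} used this recursion for waiting times in a single-server queue, and Page \cite{Page} used it to detect a change in distribution. Write $m(\lambda)=\E e^{\lambda Y}$ and $M_n(\lambda)=\E e^{\lambda W_n}$. Throughout, we assume that
\begin{equation}\label{root}
\P(Y=0)<1\quad\text{and}\quad m(\lambda^*)=1\ \text{ for some }\lambda^*>0.
\end{equation}
The first condition only excludes $Y\equiv0$, for which every $\lambda$ is a root. By strict convexity, $m<1$ on $(0,\lambda^*)$ and $m>1$ on $(\lambda^*,\infty)$.

Baron and Malov \cite[Theorem 6.1]{BM} state the following trichotomy for $\lambda>0$ with $\E Ye^{\lambda Y}<\infty$. Here $\omega=\lambda/\lambda^*$ and $v=m(\lambda)$.
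\begin{itemize}
\item[(a)] If $\lambda<\lambda^*$, then $c_1n^\omega\le M_n(\lambda)\le c_2n^\omega$ for some $c_1,c_2>0$.
\item[(b)] If $\lambda=\lambda^*$, then $M_n(\lambda)$ has a slant asymptote: $M_n(\lambda^*)=an+b+o(1)$ with $a>0$.
\item[(c)] If $\lambda>\lambda^*$, then $v^n\le M_n(\lambda)\le v^{n+1}/(v-1)$.
\end{itemize}
Their argument converts Spitzer's identity \cite{Spitzer} into Bell polynomials by Fa\`a di Bruno's formula, and then studies finite differences of these polynomials. It also uses the Doob--Meyer decomposition, Doob's maximal inequality, and Iglehart's extreme value theorem \cite{Iglehart}.

The leading term in (b) is known in extreme value theory, where $a=\lim M_n(\lambda^*)/n$ is a discrete Pickands constant. Kabluchko and Wang \cite{KW} study it for random walks. D\k{e}bicki and Hashorva \cite[Theorem 2.1]{DH} obtain its positivity and the formula \eqref{slope} below from the theory of max-stable processes. Statement (b) is stronger, since it requires $M_n(\lambda^*)-an$ to converge.

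In this article, we prove (b), (c), and the upper bound in (a) using only \eqref{def}, time reversal, and geometric series. None of the tools listed above is needed. The moment condition is weakened to $m(\lambda)<\infty$, which is automatic for $\lambda\le\lambda^*$, and lattice distributions need no separate treatment.

The remaining assertion, \emph{the lower bound in} (a), \emph{is false} for every distribution satisfying \eqref{root}, because $M_n(\lambda)$ is bounded for $0<\lambda<\lambda^*$. Thus the theorem cannot be proved as printed, and we prove it with this one correction. As a supplement, we show that all of (a) becomes true when $W_n$ is replaced by its running maximum and $\E Ye^{\lambda^*Y}<\infty$.

Our ingredients have a long history. Time reversal goes back to Lindley \cite{Lindley}. Splitting $W_{n-1}+Y_n$ into positive and negative parts is a standard queuing device; see Kingman \cite{Kingman62}. Boundedness below $\lambda^*$ also follows from Kingman's tail bound \cite{Kingman64}, and our derivation of it is the usual drift argument, as in Hajek \cite{Hajek}. At $\lambda=\lambda^*$, our recursion is the expectation of the compensator formula \cite[(4.5)]{BM}, which is used there only for upper bounds. The simplification comes from Lemma~\ref{lem:d}: comparison with a single smaller exponent shows both that the asymptote exists and that its slope is positive.

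Section~\ref{sec:rec} contains the recursion and the two estimates, and Section~\ref{sec:main} deduces the trichotomy. These two sections are the entire proof. Section~\ref{sec:max} treats the running maximum, and Section~\ref{sec:app} records a consequence for detection thresholds. The Appendix identifies two steps of \cite{BM} that fail.

\section{A one-step recursion for CUSUM's exponential moments}\label{sec:rec}

In this section, we measure how much the reset at zero adds to an exponential moment. Let $S_0=0$ and $S_n=Y_1+\dots+Y_n$. For $n\ge1$ and $\lambda>0$, put
\[
V_n=W_{n-1}+Y_n,\qquad d_n(\lambda)=\E\bigl(1-e^{\lambda V_n}\bigr)^+\in[0,1].
\]

\begin{lemma}[Recursion]\label{lem:rec}
If $\lambda>0$ and $v=m(\lambda)<\infty$, then for all $n\ge1$,
\begin{equation}\label{rec}
M_n(\lambda)=vM_{n-1}(\lambda)+d_n(\lambda)=v^n+\sum_{k=1}^nv^{n-k}d_k(\lambda).
\end{equation}
\end{lemma}

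\begin{proof}
Since $\max\{u,1\}=u+(1-u)^+$, we have
\begin{equation}\label{path}
e^{\lambda W_n}=e^{\lambda W_{n-1}}e^{\lambda Y_n}+\bigl(1-e^{\lambda V_n}\bigr)^+.
\end{equation}
Take expectations, using the independence of $W_{n-1}$ and $Y_n$, and iterate down to $M_0=1$.
\end{proof}

By induction, $V_n=\max_{0\le k<n}(S_n-S_k)$. Reversing the order of $Y_1,\ldots,Y_n$ therefore gives, for each fixed $n\geq 1$,
\begin{equation}\label{rev}
V_n\overset{d}{=}\max_{1\le k\le n}S_k,\qquad W_n=V_n^+\overset{d}{=}\max_{0\le k\le n}S_k.
\end{equation}
In particular, $1=M_0(\lambda)\le M_1(\lambda)\le\cdots$ for every $\lambda>0$.

\begin{lemma}[Comparison with a smaller exponent]\label{lem:d}
Let $0<\theta\le\lambda$ and $\rho=m(\theta)<1$. Then for all $n\ge1$,
\[
0\le d_n(\lambda)-d_{n+1}(\lambda)\le\rho^{n+1}
\qquad\text{and}\qquad
d_n(\lambda)\ge1-\rho.
\]
\end{lemma}

\begin{proof}
Let $\xi_k=\min\{1,e^{\lambda S_k}\}$. For either sign of $S_k$, we have $0\le\xi_k\le e^{\theta S_k}$, so $\E\xi_k\le\rho^k$. By \eqref{rev},
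\[
1-d_n(\lambda)=\E\max\{\xi_1,\ldots,\xi_n\}.
\]
Including $\xi_{n+1}$ raises this maximum by an amount between $0$ and $\xi_{n+1}$, which proves the first claim.

For the second, use $(1-e^{\lambda x})^+\ge(1-e^{\theta x})^+$, then \eqref{rec} at $\theta$, and then $M_n(\theta)\ge M_{n-1}(\theta)\ge1$:
\[
d_n(\lambda)\ge d_n(\theta)=M_n(\theta)-\rho M_{n-1}(\theta)\ge1-\rho.\qedhere
\]
\end{proof}

\section{Bounded, linear, and exponential behavior of the moments}\label{sec:main}

The three cases correspond to a multiplier $v$ in \eqref{rec} that is less than, equal to, or greater than one.

\begin{theorem}[Trichotomy]\label{thm:main}
Assume \eqref{root}. Let $\lambda>0$ and $v=m(\lambda)<\infty$.
\begin{itemize}
\item[(i)] If $\lambda<\lambda^*$, then $M_n(\lambda)$ increases to a finite limit, and
\[
1\le M_n(\lambda)\le\frac1{1-v},\qquad n\ge0.
\]
\item[(ii)] If $\lambda=\lambda^*$, then $M_n(\lambda)$ has a slant asymptote $an+b$. For any $\theta\in(0,\lambda^*)$ and $\rho=m(\theta)$, we have $a\ge1-\rho>0$ and
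\[
0\le an+b-M_n(\lambda^*)\le\frac{\rho^{n+2}}{(1-\rho)^2},\qquad n\ge0.
\]
\item[(iii)] If $\lambda>\lambda^*$, then $v>1$ and
\[
v^n\le M_n(\lambda)\le\frac{v}{v-1}\,v^n,\qquad n\ge0.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Since $0\le d_k(\lambda)\le1$, formula \eqref{rec} gives
\[
v^n\le M_n(\lambda)\le1+v+\dots+v^n.
\]
This proves (iii) and, with the monotonicity of $M_n(\lambda)$, also (i).

For (ii), write $d_k=d_k(\lambda^*)$. Now $v=1$, so $M_n(\lambda^*)=1+d_1+\dots+d_n$. By Lemma~\ref{lem:d}, the sequence $d_k$ decreases to a limit $a\ge1-\rho$, and
\[
0\le d_k-a\le\sum_{j>k}\rho^j=\frac{\rho^{k+1}}{1-\rho}.
\]
Hence $b=1+\sum_{k\ge1}(d_k-a)$ is finite, and
\[
0\le an+b-M_n(\lambda^*)=\sum_{k>n}(d_k-a)\le\frac{\rho^{n+2}}{(1-\rho)^2}.\qedhere
\]
\end{proof}

The condition $\E Ye^{\lambda Y}<\infty$ implies $m(\lambda)<\infty$. Thus (ii) and (iii) contain statements (b) and (c) of the Introduction. Part (i) gives the upper bound in (a) for $n\ge1$, with $c_2=1/(1-v)$, and rules out the lower bound. For example, if $Y$ is normal with mean $-1/2$ and variance $1$, then $\lambda^*=1$ and
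\[
M_n(1/2)\le(1-e^{-1/8})^{-1}<9\quad\text{for all }n,
\]
whereas (a) asserts growth of order $\sqrt n$.

\begin{remark}[The slope]
By \eqref{rev} and bounded convergence,
\begin{equation}\label{slope}
a=\E\Bigl(1-\sup_{k\ge1}e^{\lambda^*S_k}\Bigr)^+,
\end{equation}
in agreement with \cite[Theorem 2.1]{DH}. For sampled L\'evy processes, \cite[Theorem 3.1]{DH} gives $a\ge(1-2\rho)^+/(1-\rho)$ with $\rho=m(\lambda^*/2)$. Our lower bound $1-\rho$ is strictly larger.
\end{remark}

\begin{remark}[Exponents just below the root]
For $0<\theta\le\lambda<\lambda^*$, the two lemmas give
\[
\bigl(1-m(\theta)\bigr)\frac{1-v^{n+1}}{1-v}\le M_n(\lambda)\le\frac{1-v^{n+1}}{1-v}.
\]
These bounds level off only when $n$ is of order $1/(1-v)$. For normal increments with mean $-\delta^2/2$ and variance $\delta^2$, moderate $\delta$, and $\lambda=0.999$, this is about $2000/\delta^2$ steps. The slow growth reported for this example in \cite[Section 6]{BM} is therefore consistent with boundedness.
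\end{remark}

\section{Power bounds for the running maximum of CUSUM}\label{sec:max}

In this section, we show that the rate $n^\omega$ in (a) belongs to $\Lambda_n=\max_{0\le t\le n}W_t$. For non-lattice increments, the lower bound below also follows from Iglehart's theorem \cite{Iglehart}, by the computation in \cite[Section 6]{BM}. We obtain it directly, without that restriction, by stopping the identity \eqref{path}.

\begin{theorem}[Running maximum]\label{thm:max}
Assume \eqref{root}, and let $0<\lambda<\lambda^*$ and $\omega=\lambda/\lambda^*$. Then
\[
\E e^{\lambda\Lambda_n}\le\frac{(n+1)^\omega}{1-\omega},\qquad n\ge1.
\]
If also $\E Ye^{\lambda^*Y}<\infty$, then $\E e^{\lambda\Lambda_n}\ge c_1n^\omega$ for some $c_1>0$ and all $n\ge1$.
\end{theorem}

\begin{proof}
Replacing $Y$ by $\lambda^*Y$, we may take $\lambda^*=1$ and $\lambda=\omega$. Let $U_t=e^{W_t}$. For $x\ge1$, put
\[
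\tau=\inf\{t:U_t>x\},\qquad p=\P(\tau\le n)=\P(e^{\Lambda_n}>x).
\]
Both $U_{t-1}$ and the event $\{\tau\ge t\}$ are determined by $Y_1,\ldots,Y_{t-1}$. So \eqref{path} and $\E e^Y=1$ give
\[
\E U_{\tau\wedge n}=1+\sum_{t=1}^n\E\bigl[(1-e^{V_t})^+;\ \tau\ge t\bigr].
\]
Each summand is at most $1$ and at least $d_t(1)-p\ge a-p$, where $a$ is the slope in Theorem~\ref{thm:main}. Hence
\begin{equation}\label{stopped}
n(a-p)\le\E U_{\tau\wedge n}\le n+1.
\end{equation}

\emph{Upper bound.} By \eqref{stopped} and Markov's inequality, $p\le(n+1)/x$. Therefore
\[
\E e^{\omega\Lambda_n}\le(n+1)^\omega+\int_{n+1}^\infty\omega x^{\omega-1}\,\frac{n+1}{x}\,dx=\frac{(n+1)^\omega}{1-\omega}.
\]

\emph{Lower bound.} By Doob's inequality, a nonnegative martingale of mean one ever exceeds $u>0$ with probability at most $1/u$. Applying this to $e^{S_k}$ and using \eqref{rev}, we get $\P(U_t>u)\le1/u$. Consequently, for $t\ge0$ and $0<s<x$,
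\begin{equation}\label{window}
\E[U_t;\ s<U_t\le x]\le s\,\P(U_t>s)+\int_s^x\P(U_t>u)\,du\le1+\log\frac xs.
\end{equation}
The moment assumption lets us fix $K>1$ such that $\E[(1+Y)e^Y;\ e^Y>K]\le a/4$. On the event $\{\tau=t,\ U_t>Kx\}$, we have $U_t=U_{t-1}e^{Y_t}$ and $Kxe^{-Y_t}<U_{t-1}\le x$, which forces $e^{Y_t}>K$. Condition on $Y_t$ and apply \eqref{window} to $U_{t-1}$ with $s=Kxe^{-Y_t}$. Since $\log(x/s)\le Y_t$, this yields
\[
\E[U_t;\ \tau=t,\ U_t>Kx]\le\E\bigl[(1+Y)e^Y;\ e^Y>K\bigr]\le a/4.
\]
Now split $\E U_{\tau\wedge n}$ over the events $\{\tau>n\}$, $\{\tau\le n,\ U_\tau\le Kx\}$, and $\{\tau\le n,\ U_\tau>Kx\}$. By \eqref{stopped},
\[
n(a-p)\le x+Kxp+na/4.
\]
For $n\ge4/a$, the choice $x=na/4$ gives $p\ge2a/(4+Ka)$, and so
\[
\E e^{\omega\Lambda_n}\ge\frac{2a}{4+Ka}\Bigl(\frac{na}{4}\Bigr)^\omega.
\]
For $n<4/a$, the same inequality holds because its right-hand side is less than $1$.
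\end{proof}

\section{Application to change-point thresholds}\label{sec:app}

Let $F\ne G$ be mutually absolutely continuous distributions with densities $f$ and $g$ with respect to a measure $\mu$. Take $Y=\log(g(X)/f(X))$ with $X\sim F$. Then \eqref{root} holds with $\lambda^*=1$. The number $\rho=m(1/2)=\int\sqrt{fg}\,d\mu$ is the Hellinger affinity, and $D=d_1(1)=\int(f-g)^+d\mu$ is the total variation distance. Lemma~\ref{lem:d} gives $1-\rho\le d_k(1)\le D$, so
\[
1+n(1-\rho)\le M_n(1)\le1+nD.
\]
The upper bound is due to Baron and Malov \cite[Theorem 4.1]{BM}.

In \cite[Section 7]{BM}, the probability of a false alarm on $[0,n]$ is kept below $\alpha$ by the threshold $\log(M_n(1)/\alpha)$, or by the distribution-free threshold $\log((n+1)/\alpha)$. Both use only $\lambda=\lambda^*$, so the correction of (a) does not affect them. Our lower bound shows that the second exceeds the first by at most $-\log(1-\rho)$, whatever the values of $n$ and $\alpha$.

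\appendix
\section{Two steps of the earlier argument that fail}

Nothing above depends on this Appendix.

\emph{The maximal inequality below the root.} The lower bound in (a) is deduced from \cite[(4.8)]{BM}, which reads $\E e^{\lambda W_n}\ge e^{\lambda h}\P(\Lambda_n\ge h)$. This is Doob's inequality, and it applies when $e^{\lambda W_n}$ is a submartingale. By \eqref{path}, that is the case for $\lambda\ge\lambda^*$ with $m(\lambda)<\infty$. For $\lambda<\lambda^*$, the conditional drift is negative whenever $e^{\lambda W_{n-1}}>1/(1-m(\lambda))$. With $\Lambda_n$ in place of $W_n$, the same inequality is Markov's and holds for all $\lambda>0$. This explains why the rate $n^\omega$ reappears in Theorem~\ref{thm:max}.

\emph{Summability of the Bell polynomials.} The proof of (b) uses \cite[Lemma 5.3]{BM}, which asserts that $\sum_n\widetilde B_n(y_1,\ldots,y_n)<\infty$ whenever $y_n\to0$. Here $\widetilde B_n$ is the coefficient of $t^n$ in $\exp\bigl(\sum_{k\ge1}y_kt^k/k\bigr)$. For nonnegative $y_k$ we have $\widetilde B_n\ge y_n/n$, so $y_n=1/\log(n+1)$ is a counterexample. A rate of convergence is needed at this point. In our proof it is supplied by the first estimate of Lemma~\ref{lem:d}.

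\end{document}
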